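# Worst case analysis of lot-sizing heuristics that look a fixed number of lots ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a lot-sizing heuristic must look ahead to be close to optimal. A look-ahead of a fixed number of periods is known to leave the best worst case ratio at 2. We measure look-ahead in lots instead. For the uncapacitated single-item problem with linear holding costs, we consider all deterministic heuristics that leave at most $k$ setups undecided. With a time-invariant setup cost, the best worst case ratio is exactly $1+1/(k+1)$. Over the class of time-varying setup costs without speculative motives it is $1+\Theta(1/k)$. Over the class of time-invariant concave production costs it is $1+\Theta(1/\sqrt k)$. We also give an on-line heuristic, with no look-ahead, whose worst case ratio is at most 2 for every time-invariant concave production cost. This is best possible whenever that cost includes a positive setup cost.

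## 1 Introduction

In the economic lot-sizing (ELS) problem, the demands of a sequence of periods must be grouped into production lots so that the sum of production and holding costs is minimal. If all demands are known, the algorithm of Wagner and Whitin (1958) solves the problem. In a rolling horizon environment, however, early lots are released before later demands are known. The planner therefore needs to know how much of the future is required for a good plan.

Worst case analysis has so far given a negative answer. Axsäter (1985) shows that a large family of myopic rules has worst case ratio at least 2, a value attained by a rule of Bitran et al. (1984). Our starting point is the work of Van den Heuvel and Wagelmans (2010), who extend this lower bound to all on-line heuristics. They also show that it survives when a heuristic may look ahead and look back a fixed number of periods.

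Computational studies, on the other hand, find that a forecast of several order cycles gives good plans (Lundin and Morton, 1975; Baker, 1977). Master schedules are also often frozen by orders instead of by periods (Sridharan et al., 1987). Analytical error bounds for truncating or partitioning the horizon are given by Bitran et al. (1984), Lee and Denardo (1986) and Federgruen and Tzur (1999). These bounds depend on the problem data, and they do not identify the best guarantee that a given number of lots allows.

Related questions arise in on-line batching. Imreh and Németh (2007) study a time look-ahead for the acknowledgment problem of Dooly et al. (2001). For uncapacitated batching of identical jobs with a window of length $L$, Christou et al. (2026) place the best ratio between $1+\Omega(1/L^2)$ and $1+O(1/L)$. For batching with economies of scale and no look-ahead, Bhimaraju et al. (2023) obtain ratio 3 by balancing waiting and processing costs. The idea of measuring look-ahead by the cost it contains comes from paging (Young, 1991; Breslauer, 1998).

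We address two questions. What is the best guarantee when look-ahead is measured in lots? And does the answer change under time-varying costs or general economies of scale? Table 1 gives our results for deterministic heuristics that leave at most $k$ setups undecided. The case $k=0$ of the first row is the theorem of Van den Heuvel and Wagelmans (2010). None of the upper bounds depends on the horizon or on the size of the demands or costs.

| Production cost | Lower bound | Upper bound |
|---|---|---|
| Time-invariant setup cost | $1+\frac1{k+1}$ | $1+\frac1{k+1}$ |
| Time-varying setup costs, no speculative motives | $1+\frac1{k+1}$ | $1+\frac2{k-2}$ for $k\ge3$ |
| Time-invariant concave cost, $k=0$ | $2$ | $2$ |
| Time-invariant concave cost, with or without additional time-varying setup costs | $1+\frac1{216\sqrt{k+1}}$ | $1+\frac{15}{\sqrt k}$ for $k\ge13$ |

*Table 1: Bounds on the best worst case ratio over each cost class (linear holding costs)*

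So economies of scale do not make the on-line problem harder, but they do make near-optimality harder. A relative error of $\varepsilon$ requires about $1/\varepsilon$ lots of look-ahead under setup costs, and of order $1/\varepsilon^2$ lots under concave costs.

The paper is organized as follows. Section 2 introduces the model and the class of heuristics. Section 3 settles the case of a time-invariant setup cost. Section 4 presents the on-line heuristic for concave costs, and Section 5 analyzes look-ahead under time-varying and concave costs. Section 6 discusses implications of the results and Section 7 concludes.

## 2 Definitions, problem formulation and observations

We use the following notation:

- $T$: model horizon;
- $d_t\ge0$: demand in period $t$, where $d_1>0$ and $d_{st}=d_s+\dots+d_t$;
- $h_t\ge0$: unit holding cost in period $t$, where $\tau_t=h_1+\dots+h_{t-1}$;
- $f_t$: production cost in period $t$, concave and nondecreasing with $f_t(0)=0$.

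A setup cost corresponds to $f_t(x)=K_t\delta(x)$, where $\delta(0)=0$ and $\delta(x)=1$ for $x>0$.

Some optimal solution produces only when inventory is zero (Zangwill, 1968). Accordingly, a *plan* is a partition of the horizon into intervals, called *lots*. The first period of a lot is its *setup*. The lot $[s,t]$ has cost
$$C(s,t)=f_s(d_{st})+\sum_{u=s}^t(\tau_u-\tau_s)d_u .$$
The optimal cost $F(t)$ of the first $t$ periods is nondecreasing in $t$ and satisfies
$$F(0)=0,\qquad F(t)=\min_{1\le s\le t}\{F(s-1)+C(s,t)\}. \tag{1}$$
The *worst case ratio* of a heuristic is the supremum of its cost divided by $F(T)$.

Suppose there are additional unit production costs $c_t\ge0$ without speculative motives, that is, $c_t+h_t\ge c_{t+1}$. We can remove them by replacing $h_t$ with $h_t+c_t-c_{t+1}$. This subtracts $\sum_tc_td_t$ from the cost of every plan, so our upper bounds remain valid with such costs.

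**Definition 1** *A $k$-lot heuristic is a deterministic procedure that reads the data one period at a time. In step $t$ it reads period $t$ and may then fix further setups in periods up to $t$. When told that the horizon has ended, it fixes the remaining setups of its plan. Setups are fixed irrevocably and in chronological order, with the setup in period 1 fixed from the start. For every instance and every $t$, at most $k$ setups of the final plan in periods $1,\dots,t$ are unfixed at the end of step $t$.*

The 0-lot heuristics are the on-line heuristics. Our upper bounds allow time-varying holding costs and need no advance knowledge of any data. Our lower bounds use a time-invariant holding cost and hold even if all costs are known in advance. Knowing $T$ does not help either, because the instances can be padded with zero demands.

For each $t$, let $s_t$ be a minimizer in (1), where we take $s_t=s_{t-1}$ if $d_t=0$. The lot $[s_t,t]$ then has positive size. Following these minimizers backwards from $t$ gives an optimal plan $P(t)$ for the first $t$ periods.

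Let $a_t+b_tx$ be the right tangent of $f_{s_t}$ at the size of the lot $[s_t,t]$. Then $a_t,b_t\ge0$ and $f_{s_t}(x)\le a_t+b_tx$ for all $x\ge0$. Define
$$\theta_t=\tau_{s_t}-b_t .$$
Thus $\tau_u-\theta_t$ is the marginal cost of supplying period $u$ from this lot, and $\theta_t\le\tau_{s_t}\le\tau_t$.

The next lemma is a version, for concave costs, of the planning horizon property (Wagner and Whitin, 1958; Eppen et al., 1969) and of the dual interpretation of the increments of $F$ (Wagelmans et al., 1992).

**Lemma 1** *The sequence $\theta_1,\theta_2,\dots$ is nondecreasing. Moreover, for all $t$,*
$$F(t)-F(t-1)\ge(\tau_t-\theta_t)d_t, \tag{2}$$
$$a_t=\sum_{u=s_t}^t\big[F(u)-F(u-1)-(\tau_u-\theta_t)d_u\big]. \tag{3}$$

**Proof** For $v\ge s_t-1$ put
$$M_t(v)=F(s_t-1)+a_t+\sum_{u=s_t}^v(\tau_u-\theta_t)d_u .$$
By (1) and the tangent inequality, $M_t(v)\ge F(v)$, with equality for $v=t$. The equality is (3). Subtracting the inequality for $v=t-1$ from it gives (2).

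For $t\ge2$ we also have
$$F(t)-F(t-1)\le M_{t-1}(t)-M_{t-1}(t-1)=(\tau_t-\theta_{t-1})d_t.$$
Together with (2), this gives $\theta_t\ge\theta_{t-1}$ if $d_t>0$. If $d_t=0$, then $\theta_t=\theta_{t-1}$. □

## 3 A time-invariant setup cost

In this section $f_t(x)=K\delta(x)$ with $K>0$.

### 3.1 A partitioning heuristic

For a period $p$ with $d_p>0$, let $K+G(p,t)$ be the optimal cost of periods $p,\dots,t$ considered as a separate instance. The following heuristic partitions the horizon in the manner of Bitran et al. (1984). For $k=0$ it is essentially their rule.

> **Heuristic $H_k$.** Let $p$ be the last fixed setup. In the first step $t$ with $G(p,t)\ge(k+1)K$, fix the setups of an optimal plan for $p,\dots,t-1$, and fix a setup in $t$. When the horizon ends, use an optimal plan for $p,\dots,T$. Choose all these plans without empty lots.

**Proposition 2** *$H_k$ is a $k$-lot heuristic with worst case ratio at most $1+1/(k+1)$.*

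**Proof** Each partial plan that is used has $G<(k+1)K$. It therefore contains at most $k$ setups after $p$, which proves the first claim.

Suppose the threshold is reached $m$ times, and let $G'$ be the value of $G$ for the final part. The heuristic pays at most $m(k+2)K+K+G'$.

In an optimal plan, the setups in $p+1,\dots,t$ and the holding of $d_{p+1},\dots,d_t$ together cost at least $G(p,t)$. These ranges are disjoint and exclude period 1. Hence $F(T)\ge m(k+1)K+K+G'$. □

### 3.2 A worst case instance

We now show that no heuristic can use its undecided setups better. The instance keeps many interleaved plans almost equally attractive. As soon as the heuristic commits to one of them, we let another one become optimal. As in Van den Heuvel and Wagelmans (2010), long runs of zero demand separate the rounds of the construction.

**Theorem 3** *For time-invariant setup and holding costs and every $k\ge0$, the best worst case ratio of a $k$-lot heuristic is exactly $1+1/(k+1)$.*

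**Proof** By Proposition 2, only the lower bound remains. Scale so that $K=h=1$ and take any $d_1>0$. Fix $n\ge3$ and put $N=(k+1)n+1$. Choose an integer $\lambda$ so large that
$$\sqrt\lambda\ge k+2\qquad\text{and}\qquad\varepsilon:=\frac{\sqrt\lambda}{\lambda-1}\le\frac1{nN}.$$

*The demands of a round.* Suppose the instance has been built up to period $t_0$, where initially $t_0=1$. Put $g_i=t_0\lambda^{N-i}$ and $t_{i+1}=t_i+g_i$ for $0\le i<N$. Let
$$d_{t_i}=\begin{cases}1/(ng_0)&\text{for }1\le i\le n,\\ \sqrt\lambda/g_{i-n}&\text{for }n<i\le N,\end{cases}$$
and let all other demands be zero. The round will stop in a period $t_m$ with $m\le N$. The cost of a plan in the round consists of its setup costs in $(t_0,t_m]$ and the cost of holding the demands of these periods.

A plan *uses position* $i$ if it has a setup in $(t_{i-1},t_i]$. Each used position costs at least 1. Since $\sum_{j>i}g_j\le g_i/(\lambda-1)$ and $t_0\le g_0/\lambda$, the cost of holding $d_{t_i}$ is as follows.

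(a) It lies between $1/n$ and $1/n+\varepsilon$ if $i\le n$ and no position up to $i$ is used.

(b) It is at least $\sqrt\lambda$ if $i>n$ and none of the positions $i-n+1,\dots,i$ is used. In this case we say that the plan *misses a window*.

(c) It is at most $\varepsilon$ if there is a setup in a period $t_j$ with $\max\{1,i-n+1\}\le j\le i$.

Consider the plan with setups in $t_{m-n+1},t_{m-2n+1},\dots$, as long as the index is positive. By (a) and (c), its cost in the round is at most
$$m/n+m\varepsilon\le(m+1)/n. \tag{4}$$

*A counting argument.* Suppose a plan misses no window up to position $m'$ and uses a position $q\le m'$ with $q\equiv m'\pmod n$. Its first used position $u$ is at most $n+1$, and consecutive used positions up to $m'$ differ by at most $n$. So it uses at least $(q-u)/n$ positions before $q$. It also uses a position in each of the $(m'-q)/n$ disjoint windows between $q$ and $m'$. The number of used positions up to $m'$ is therefore at least
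$$(m'-u)/n+1. \tag{5}$$

*Stopping the round.* Let $j$ be the first index such that the heuristic has fixed a setup of this round by the end of step $t_j$. Let $q$ be the position of that setup, and let $\bar m$ be the smallest integer with $\bar m\ge j$ and $\bar m\equiv q\pmod n$. If $j$ exists and $\bar m\le N$, take $m=\bar m$. Otherwise take $m=N$.

We claim that the final plan of the heuristic costs at least
$$(m-1)/n+1 \tag{6}$$
in the round. This holds by (b) if a window is missed, because (6) is at most $k+2$. So assume that no window is missed.

- *$j$ exists and $\bar m\le N$.* By (a), the plan pays at least $(u-1)/n$ for holding. Adding (5) with $m'=m$ gives (6).
- *$j$ does not exist.* Positions $2,\dots,N$ form $k+1$ disjoint windows. So at least $k+1$ setups are unfixed after step $t_N$, a contradiction.
- *$j$ exists and $\bar m>N$.* Then $m'=\bar m-n$ satisfies $q\le m'<j$ and $m'\ge kn+2$. By (5), more than $k$ positions up to $m'$ are used. None of these setups is fixed after step $t_{j-1}$, again a contradiction.

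The ratio of (6) to (4) is at least $1+(n-2)/(N+1)$. Repeating the construction makes the setup cost of period 1 negligible. Letting $n\to\infty$ gives the bound $1+1/(k+1)$. □

Each demand in a round is at most $1/(t_0\sqrt\lambda)$, and $t_0$ at least doubles from round to round. So the total demand is at most $d_1+2N/\sqrt\lambda$, which can be made arbitrarily small. Consequently, for any holding cost $h>0$, the lower bound holds for every time-invariant concave cost $f$ with $\lim_{x\downarrow0}f(x)>0$.

## 4 An optimal on-line heuristic for concave production costs

In this section $f_t=f$ is an arbitrary time-invariant concave cost. For a pure setup cost, ratio 2 is obtained by ending a lot as soon as it pays to split it (Van den Heuvel and Wagelmans, 2009). Under concave costs this local test fails.

**Example 1** Let $f(x)=\min\{x,1\}$, let $d_t=1/2$ for all $t$, and let $h>0$ be very small. Splitting a two-period lot always pays, so the test produces in every period, at total cost $T/2$. A single lot costs little more than 1.

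The remedy is to apply the test to the whole history.

> **Heuristic FO (follow the optimum).** Let $p$ be the last setup. Make a setup in period $t>p$ if and only if $s_t>p$.

Since $s_t$ depends only on the first $t$ periods, FO is on-line. Let $1=p_1<p_2<\cdots$ be its setups and put $p_0=0$. By construction,
$$p_{j-1}<s_{p_j}\le p_j,\qquad\text{and}\qquad s_t\le p_j\ \text{ for }p_j\le t<p_{j+1}. \tag{7}$$
If $p_j$ is the last setup, the second statement applies to all $t\ge p_j$.

The difficulty is that one optimal lot may contain many lots of FO, each of which loses economies of scale. The proof shows that these losses telescope.

**Theorem 4** *For every time-invariant concave production cost and linear holding costs, FO has worst case ratio at most 2.*

**Proof** Let $A(t)$ be the cost of FO on the first $t$ periods. We prove by induction on $t$ that
$$A(t)\le F(t)+F(p_j), \tag{8}$$
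where $p_j$ is the last setup up to $t$. This gives $A(T)\le2F(T)$. For $t=0$, with $j=0$, there is nothing to prove.

Let $t\ge1$. By (7) there is an $i\le j$ with $p_{i-1}<s_t\le p_i$. For $l=i,\dots,j$, let $Q_l$ and $R_l$ be the size and the holding cost of the lot that starts in $p_l$, where the last lot ends in $t$. Put
$$Y_l=Q_{l+1}+\dots+Q_j,\qquad\Delta_l=\tau_{p_{l+1}}-\tau_{p_l}.$$
Since $F(s_t-1)\ge F(p_{i-1})$ and $C(s_t,t)\ge C(p_i,t)$, we have
$$F(t)\ge F(p_{i-1})+f(Y_{i-1})+\sum_{l=i}^jR_l+\sum_{l=i}^{j-1}\Delta_lY_l .$$
The induction hypothesis for $p_i-1$ gives
$$A(t)\le F(p_i-1)+F(p_{i-1})+\sum_{l=i}^j\big(f(Q_l)+R_l\big).$$
Subtracting these inequalities yields
$$A(t)-F(t)\le F(p_i-1)+\sum_{l=i}^{j-1}L_l, \tag{9}$$
where
$$L_l=f(Q_l)+f(Y_l)-f(Q_l+Y_l)-\Delta_lY_l .$$

Define $\Phi(u)=F(u)-(\tau_u-\theta_u)d_u$. By (2), $F(u-1)\le\Phi(u)\le F(u)$. We claim that
$$L_l\le\Phi(p_{l+1})-\Phi(p_l). \tag{10}$$
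Given (10), the sum in (9) is at most $\Phi(p_j)-\Phi(p_i)\le F(p_j)-F(p_i-1)$, and (8) follows.

To prove (10), write $p=p_l$ and $q=p_{l+1}$. Put $e_u=(\tau_u-\theta_q)^+d_u$, where $x^+=\max\{x,0\}$. Because $f$ is nondecreasing and lies below its tangent,
$$f(Q_l)+f(Y_l)-f(Q_l+Y_l)\le f(\min\{Q_l,Y_l\})\le a_q+b_q\min\{Q_l,Y_l\}.$$
Moreover, $b_q\le\tau_q-\theta_q\le\Delta_l+(\tau_p-\theta_q)^+$. Hence
$$L_l\le a_q+(\tau_p-\theta_q)^+Q_l\le a_q+\sum_{u=p}^{q-1}e_u .$$

By Lemma 1, for all $u\le q$,
$$e_u\le(\tau_u-\theta_u)d_u\le F(u)-F(u-1).$$
For $u\ge s_q$ we have $e_u=(\tau_u-\theta_q)d_u$. As $s_q>p$, equation (3) therefore gives
$$a_q\le\sum_{u=p+1}^q\big[F(u)-F(u-1)-e_u\big].$$
Combining the bounds, we obtain
$$L_l\le F(q)-e_q-F(p)+e_p\le\Phi(q)-\Phi(p).\qquad\square$$

By the remark after Theorem 3, FO is an optimal on-line heuristic for every time-invariant concave cost that includes a positive setup cost, when the holding cost is a constant $h>0$.

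## 5 Look-ahead under time-varying and concave costs

### 5.1 Cutting the optimal plan

Both heuristics in this section choose *cuts* $1=z_0<z_1<\dots<z_m\le T$. Put $z_{m+1}=T+1$. In the *segment* $[z_i,z_{i+1}-1]$ we make a setup in $z_i$, and after that we use the setups of $P(z_{i+1}-1)$. We call the result the *cut plan*. Let $t_i$ be the last period of its lot that starts in $z_i$. Then $s_{t_i}\le z_i\le t_i$, and every other lot of the segment has the form $[s_t,t]$.

**Lemma 5** *The cut plan has cost $F(T)+\sum_{i=1}^m\ell_i$, where*
$$\ell_i=F(z_i-1)+C(z_i,t_i)-F(t_i).$$

**Proof** Segment $i$ costs
$$C(z_i,t_i)+F(z_{i+1}-1)-F(t_i)=\ell_i+F(z_{i+1}-1)-F(z_i-1).$$
Sum over $i=0,\dots,m$ and note that $\ell_0=0$. □

### 5.2 Time-varying setup costs

Let $f_t(x)=K_t\delta(x)$. We again compute the periods $p_1<p_2<\cdots$ by the rule of FO, so (7) holds. Now we use them only to find cheap cuts. Let $g$ be a positive integer.

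> **Heuristic $HW_g$.** Divide the indices $j=2,3,\dots$ into consecutive groups of size $g$. When the last $p_j$ of a group is reached, choose the $j$ in the group that minimizes $F(p_j)-F(p_{j-1})$. Make $s_{p_j}$ the next cut, and fix the cut plan up to and including this setup. Complete the cut plan when the horizon ends.

**Theorem 6** *For time-varying setup costs without speculative motives, $HW_g$ is a $(2g+1)$-lot heuristic with worst case ratio at most $1+1/g$. Hence, for $k\ge3$, some $k$-lot heuristic has worst case ratio at most $1+2/(k-2)$.*

**Proof** Consider a cut $z=z_i=s_{p_j}$, and write $t=t_i$ and $s=s_t$. If $s=z$, then $\ell_i=0$. Otherwise,
$$F(z-1)\le F(s-1)+C(s,z-1),\qquad C(s,z-1)+C(z,t)\le C(s,t)+K_z .$$
In both cases
$$\ell_i\le K_z\le F(p_j)-F(z-1)\le F(p_j)-F(p_{j-1}).$$
The differences $F(p_j)-F(p_{j-1})$ sum to at most $F(T)$, and we choose the smallest of every $g$. Lemma 5 gives the ratio.

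To count unfixed setups, divide the periods after period 1 into the intervals $(p_{j-1},p_j]$, with a possibly incomplete last interval. Let $s'<s$ be consecutive setups of the cut plan, where $s'$ is not a cut. Then $s'=s_{s-1}$. If $s$ lies in the interval that follows $p_{j-1}$, then $s'\le p_{j-1}$ by (7). So each interval contains at most one setup that is not a cut.

After step $t$, the unfixed setups up to $t$ lie in the intervals of the current group and the previous group. At most one of them is a cut, so there are at most $2g+1$. For the last statement, take $g=\lfloor(k-1)/2\rfloor$. □

### 5.3 Concave production costs

Now let $f_t(x)=K_t\delta(x)+f(x)$, with $K_t\ge0$ and $f$ concave. A single future lot may replace arbitrarily many lots of the current optimal plan. We cannot keep all these lots undecided, so we first show that they can be merged at little cost.

Put $r_0=0$ and $r_1=1$. For $j\ge1$, let $r_{j+1}$ be the first period $t$ with $\theta_t>\tau_{r_j}$. Lemma 1 implies that $r_{j+1}>r_j$ and
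$$s_t>r_j\quad\text{for all }t\ge r_{j+1}. \tag{11}$$
This also holds for $j=0$. For $j\ge1$, *stage* $j$ consists of the periods $r_j,\dots,r_{j+1}-1$, where the last stage ends in $T$.

**Lemma 7** *Let $g$ be a positive integer. Any sequence of consecutive lots of the form $[s_t,t]$ inside one stage can be merged into at most $2g$ lots, while its cost grows by a factor of at most $1+1/g$.*

**Proof** Let $r$ be the first period of the stage. For the $l$-th lot $[s_t,t]$, let $Q_l>0$ be its size and put
$$x_l=\tau_{s_t}-\tau_r,\qquad y_l=\tau_r-\theta_t .$$
Both numbers are nonnegative, because the lot lies inside the stage. The $x_l$ are nondecreasing and, by Lemma 1, the $y_l$ are nonincreasing. The tangent of lot $l$ has slope $x_l+y_l$, so its production cost is at least $(x_l+y_l)Q_l$.

Let $\beta=\min_l(x_l+y_l)$, attained at $l^*$. Then $x_l\in[0,\beta]$ for $l\le l^*$, and $y_l\in[0,\beta]$ for $l>l^*$. Divide $[0,\beta]$ into $g$ equal parts. This divides the lots into at most $2g$ consecutive runs, in each of which $x_l$ or $y_l$ varies by at most $\beta/g$. Merge each run into its first lot, say lot $i$.

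- *$x_l$ varies by at most $\beta/g$.* Production cost does not increase, because $f$ is subadditive and the setup cost of lot $i$ is already paid. The cost of holding the demand of lot $l$ increases by $(x_l-x_i)Q_l\le\beta Q_l/g$.
- *$y_l$ varies by at most $\beta/g$.* Bound the cost of the merged lot by the tangent of lot $i$. Producing $Q_l$ there, and carrying it to the old setup period of lot $l$, then costs at most
$$(x_i+y_i)Q_l+(x_l-x_i)Q_l\le(x_l+y_l)Q_l+\beta Q_l/g.$$
This replaces the production cost of lot $l$.

In both cases the increase due to lot $l$ is at most $\beta Q_l/g$, which is at most a fraction $1/g$ of its cost. □

> **Heuristic $HC_g$.** Divide the even indices $j=2,4,\dots$ into consecutive groups of size $g$. When the last $r_j$ of a group is reached, choose the $j$ in the group that minimizes $F(r_j)-F(r_{j-2})$, and make $s_{r_j}$ the next cut. In the segment just completed, keep the first lot of the cut plan. Among the other lots, merge those inside each stage by Lemma 7. Fix the resulting setups and the new cut. Treat the last segment in the same way when the horizon ends.

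**Theorem 8** *For production costs $K_t\delta(x)+f(x)$ with $f$ concave, $HC_g$ is an $(8g^2+4g+1)$-lot heuristic with worst case ratio at most $1+2/g$. Hence, for $k\ge13$, some $k$-lot heuristic has worst case ratio at most $1+15/\sqrt k$.*

**Proof** Consider a cut $z=z_i=s_{r_j}$, and write $t=t_i$ and $s=s_t$. By (11), $r_{j-1}<z\le r_j$. In particular, the cuts are increasing. Since $t\ge z>r_{j-1}$, (11) also gives $s>r_{j-2}$.

We have $C(z,t)\le K_z+C(s,t)$ and $F(z-1)+K_z\le F(r_j)$. Therefore
$$\ell_i\le F(z-1)+K_z-F(s-1)\le F(r_j)-F(r_{j-2}).$$
Over even $j$, these differences sum to at most $F(T)$. By Lemma 5, the cuts add at most $F(T)/g$.

The lots that are merged are disjoint, and a lot $[s_t,t]$ costs $F(t)-F(s_t-1)$. So their total cost is at most $F(T)$, and merging adds at most another $F(T)/g$.

Now consider a step $t$ at the end of which exactly $i-1$ groups are complete. The unfixed setups up to $t$ lie in stages with indices from $2g(i-2)+1$ to $2gi-1$. They belong to at most two segments, because the cut of group $i+1$ comes after $r_{2gi+1}$. So at most $4g$ intersections of a stage with a segment are involved.

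Apart from cuts, each intersection contains at most $2g$ setups of merged lots and one setup of a lot that leaves the stage. At most one cut up to $t$ is unfixed. The total is at most $4g(2g+1)+1$.

For the last statement, take $g=\lfloor\sqrt{k/13}\rfloor\ge\frac12\sqrt{k/13}$. □

### 5.4 A worst case instance for concave production costs

The square root cannot be avoided, even for a tariff that charges by the unit up to a flat rate. The instance below has two competing patterns of large lots, and each pattern needs many small lots in between. A heuristic must either choose a pattern too early or use too few small lots.

**Theorem 9** *Let $f_t(x)=\min\{x,1\}$. For every $k\ge0$ there is a time-invariant holding cost for which every $k$-lot heuristic has worst case ratio at least $1+1/(216\sqrt{k+1})$.*

**Proof** Put $m=\lceil9\sqrt{k+1}\,\rceil$, $h=1/(6m)$ and $\eta=1/48$.

A *peak* is a period with demand 1. Peak 0 is period 1, peak 1 comes $5m$ periods later, and each further peak comes $4m$ periods after the previous one. The $m$ periods immediately before each peak $i\ge2$ form a *stretch*, with demand $\eta/m$ per period. All other demands are zero. Instance $I$ ends with peak $2m+1$, and instance $I'$ ends with peak $2m+2$.

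*Values.* Give stretch demand a value of 1 per unit, give peak 0 the value 1, and give every other peak a value $v$. The *excess* of a lot is its cost minus the value of its demand. On a given instance, two plans differ in cost by exactly their difference in total excess.

Choose $v$ so that a lot running exactly from a peak $i\ge1$ to peak $i+1$ has excess 0. This lot costs $5/3$ plus the cost of holding one stretch, which lies between $\eta/2$ and $2\eta/3$. Hence
$$5/6-\eta/4\le v\le5/6.$$
The lot from peak 0 to peak 1 has excess $5/6-v\in[0,\eta/4]$.

In $I$, combine the peaks as $\{0,1\},\{2,3\},\dots$. In $I'$, combine them as $\{0\},\{1,2\},\{3,4\},\dots$. Give each remaining stretch period its own setup. Both plans have total excess at most $\eta/4$.

*Lower bounds on the excess.* Call a lot *regular* if it contains no peak, or peak 0 and no other peak, or exactly two peaks. Let $w$ be the number of its stretch periods that do not lie between two of its peaks.

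- A lot without peaks has excess equal to its holding cost, which is at least $\eta w(w-1)/(12m^2)$.
- A lot with peak 0 and no other peak has excess 0 and $w=0$.
- In a lot with two peaks, each stretch period before the first peak adds at least $2h-\eta/m\ge\eta/(6m)$ to the excess. Each stretch period after the second peak is held for at least $7m$ periods, and so also adds at least $\eta/(6m)$. Here $w\le2m$.

So every regular lot has excess at least
$$\frac{\eta\,w(w-1)}{12m^2}\ge0. \tag{12}$$

An irregular lot with one peak has excess at least $1-5/6-2\eta=1/8$. A lot with $j\ge3$ peaks has excess at least
$$1+\frac{j(j-1)}3-\frac{5j}6-(j+1)\eta>\frac18 .$$
This also holds if the lot contains peak 0, because the longer first gap offsets the higher value of that peak.

*The heuristic.* Present instance $I$ and consider the end of its last step.

Suppose first that a setup other than period 1 has been fixed. It separates some consecutive peaks $i$ and $i+1$. End the instance if $i$ is even, and continue to $I'$ if $i$ is odd. By parity, any plan with only regular lots must then put these two peaks in the same lot. So the heuristic has an irregular lot, and its total excess is at least $1/8$.

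Suppose next that no such setup has been fixed, and end the instance. The plan has at most $k+1$ lots. If one is irregular, the total excess is at least $1/8$. Otherwise the peaks are combined as $\{0,1\},\{2,3\},\dots$, which leaves $m$ stretches between the pairs. The numbers $w$ then sum to $m^2$. By (12) and the Cauchy–Schwarz inequality, the total excess is at least
$$\frac\eta{12m^2}\Big(\frac{m^4}{k+1}-m^2\Big)\ge\frac{80\eta}{12}>\frac18 .$$

On one of the two instances, the heuristic thus exceeds the optimal cost by at least $1/8-\eta/4>1/9$. The optimal cost is at most the total demand, which is at most $(2m+3)(1+\eta)\le24\sqrt{k+1}$. □

## 6 Discussion and implications of the results

### 6.1 Rolling horizon environment

To release lot $i$, the planner must know setup $i+1$. A $k$-lot heuristic has fixed this setup once it has read the data up to its setup $i+k+1$. It can therefore be run with a forecast that covers $k+1$ of its lots and one more period.

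Theorem 3 then has a simple interpretation. With a time-invariant setup cost, a forecast of $n$ lots guarantees a relative error of $1/n$, and no smaller guarantee is possible. This agrees with the negative result of Van den Heuvel and Wagelmans (2010), since a fixed number of periods need not contain any demand.

The way the forecast is used matters. The end-of-horizon effect studied by Blackburn and Millen (1980) and Stadtler (2000) can prevent convergence of the usual procedure, which reoptimizes after every lot.

**Example 2** Fix $n\ge1$. Extend the window until its optimal plan has $n+1$ lots, release the first lot, and repeat. Let $K=h=1$, and let the demands decrease strictly within $(1/2,1/2+\varepsilon)$, where $\varepsilon\le1/(2n)$.

No optimal lot has more than two periods. Each two-period lot saves between $1/2-\varepsilon$ and $1/2$ compared with two setups. So on at most $2n+1$ periods, an optimal plan has as many two-period lots as possible.

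The first window with $n+1$ lots therefore has $2n+1$ periods. Because demand decreases, its single one-period lot comes first. Hence the procedure makes a setup in every period until it nears the end of the horizon. As $T\to\infty$ and $\varepsilon\to0$, its performance ratio tends to $4/3$, however large $n$ is.

### 6.2 Speculative motives

The assumption on unit production costs in Theorem 6 cannot be dropped.

**Proposition 10** *If setup costs and unit production costs may both vary arbitrarily over time, then every $k$-lot heuristic has an unbounded worst case ratio.*

**Proof** Take $h=0$ and a large $R$. Let $K_2=R$, and let all other setup costs be 1. Let $c_1=1$, $c_2=0$ and $d_1=d_2=1$. For $3\le t\le k+3$, let $c_t=R^{2-t}$ and $d_t=R^{t-2}$.

The plan with a setup in every period except period 2 costs $2k+5$. Every other plan costs at least $R$. To obtain the cheap plan, the heuristic must fix the setup in period 3 by the end of step $k+3$, and thereby give up period 2.

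If it does so, add a period with unit cost 1 and an arbitrarily large demand. The cost of the heuristic becomes arbitrarily large, while producing in periods 1 and 2 costs $R+2$. If it does not, end the instance, and its ratio is at least $R/(2k+5)$. □

## 7 Conclusion

We have analyzed deterministic lot-sizing heuristics that leave at most $k$ setups undecided. The smallest relative error that can be guaranteed is exactly $1/(k+1)$ for a time-invariant setup cost. It is of order $1/k$ for time-varying setup costs without speculative motives, and of order $1/\sqrt k$ over time-invariant concave production costs. Without look-ahead, following the optimum of the observed history attains ratio 2 for every time-invariant concave cost.

The exact constants in the two asymptotic results remain open. It would also be interesting to determine the best randomized ratio for each $k$, and to find out whether similar results hold under production capacities.

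## References

Axsäter, S. (1985). Performance bounds for lot sizing heuristics. *Management Science* 31, 634–640.

Baker, K.R. (1977). An experimental study of the effectiveness of rolling schedules in production planning. *Decision Sciences* 8, 19–27.

Bhimaraju, A., S.R. Etesami and L.R. Varshney (2023). Dynamic batching of online arrivals to leverage economies of scale. arXiv:2309.16911.

Bitran, G.R., T.L. Magnanti and H.H. Yanasse (1984). Approximation methods for the uncapacitated dynamic lot size problem. *Management Science* 30, 1121–1140.

Blackburn, J.D. and R.A. Millen (1980). Heuristic lot-sizing performance in a rolling-schedule environment. *Decision Sciences* 11, 691–701.

Breslauer, D. (1998). On competitive on-line paging with lookahead. *Theoretical Computer Science* 209, 365–375.

Christou, D., J. Chen, N. Sharma, A. Akella, S. Chawla and S. Shakkottai (2026). Online batching with lookahead: adversarial limits and stochastic gains. arXiv:2610.16013.

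Dooly, D.R., S.A. Goldman and S.D. Scott (2001). On-line analysis of the TCP acknowledgment delay problem. *Journal of the ACM* 48, 243–273.

Eppen, G.D., F.J. Gould and B.P. Pashigian (1969). Extensions of the planning horizon theorem in the dynamic lot size model. *Management Science* 15, 268–277.

Federgruen, A. and M. Tzur (1999). Time-partitioning heuristics: application to one warehouse, multiitem, multiretailer lot-sizing problems. *Naval Research Logistics* 46, 463–486.

Imreh, C. and T. Németh (2007). On time lookahead algorithms for the online data acknowledgement problem. *Proceedings of MFCS 2007*, 288–297.

Lee, C.-Y. and E.V. Denardo (1986). Rolling planning horizons: error bounds for the dynamic lot size model. *Mathematics of Operations Research* 11, 423–432.

Lundin, R.A. and T.E. Morton (1975). Planning horizons for the dynamic lot size model: Zabel vs. protective procedures and computational results. *Operations Research* 23, 711–734.

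Sridharan, V., W.L. Berry and V. Udayabhanu (1987). Freezing the master production schedule under rolling planning horizons. *Management Science* 33, 1137–1149.

Stadtler, H. (2000). Improved rolling schedules for the dynamic single-level lot-sizing problem. *Management Science* 46, 318–326.

Van den Heuvel, W. and A.P.M. Wagelmans (2009). A holding cost bound for the economic lot-sizing problem with time-invariant cost parameters. *Operations Research Letters* 37, 102–106.

Van den Heuvel, W. and A.P.M. Wagelmans (2010). Worst-case analysis for a general class of online lot-sizing heuristics. *Operations Research* 58, 59–67. Earlier version: Econometric Institute Report EI 2007-46.

Wagelmans, A., S. van Hoesel and A. Kolen (1992). Economic lot sizing: an $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. *Operations Research* 40, S145–S156.

Wagner, H.M. and T.M. Whitin (1958). Dynamic version of the economic lot size model. *Management Science* 5, 89–96.

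Young, N. (1991). *Competitive Paging and Dual-Guided On-Line Weighted Caching and Matching Algorithms*. PhD thesis, Princeton University.

Zangwill, W.I. (1968). Minimum concave cost flows in certain networks. *Management Science* 14, 429–450.
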